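# Minimax variable selection in polynomial time: local optimality, statistical performance, and the oracle property on every well-conditioned design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the statistical price of tractability in variable selection for sparse linear regression. Efficiently computable local solutions to folded concave penalized regression equal the oracle solution when the signals are strong enough. Outside special designs, it has been unknown whether an efficient method can match the best estimator of unlimited complexity. We show that one can whenever the Gram matrix is well conditioned. The design may be any fixed matrix of this kind, or a Gaussian matrix with known covariance and only $s\,\mathrm{polylog}(p)$ rows. The sparsity $s$ is at least polylogarithmic in the dimension $p$. There are three results. (i) A polynomial-time algorithm obeys an explicit bound on the number of selection errors, for every support and signal strength. (ii) In the worst case no estimator improves on this bound by more than a polylogarithmic factor, so the minimax Hamming risk is attained up to that factor, design by design. (iii) The algorithm yields the oracle solution at $1+o(1)$ times the least signal strength at which any estimator can recover the support. At that strength, best subset selection and the global SCAD and MCP solutions can all fail.

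**Keywords** Sparse recovery; Variable selection; Oracle property; Minimax risk; Polynomial-time algorithm; Folded concave penalty

## 1 Introduction

Let $\mathbf b=\mathbf A\mathbf x^{true}+W$, where $\mathbf A\in\mathbb R^{n\times p}$ and $W\sim N(0,\sigma^2I)$. Write $S$ for the support of $\mathbf x^{true}$. The *oracle solution* $\mathbf x^{oracle}$ is the least squares fit on $S$. We wish to recover $S$ when $\mathbf x^{true}$ lies in

$$\Theta(s,\tau)=\{\mathbf x:\ \|\mathbf x\|_0\le s,\ \ |x_j|\ge\tau\sigma/\sqrt n\text{ whenever }x_j\ne0\}.$$

The best possible performance on the given design is the minimax Hamming risk

$$R^*(s,\tau)=\inf_{\hat T}\ \sup_{\mathbf x^{true}\in\Theta(s,\tau)}\mathbb E\,|\hat T\triangle S|,$$

where the infimum runs over all estimators, whatever their cost.

A standard approach is least squares with a folded concave penalty such as SCAD [3] or MCP [21], whose global minimization is NP-hard. Liu, Yao, Li and Ye [13] ask whether tractable local solutions are statistically sufficient. For MCP, under a restricted eigenvalue condition, they prove the strong oracle property for every solution that satisfies their second-order condition (S³ONC) and has a smaller objective value than the Lasso. This requires $\tau^2$ of order $s\ln p$. The order $\ln p$ suffices in [4,5,21], with constants that depend on the design. Such constants matter: the risk is exponential in $\tau^2$, so a constant factor in $\tau$ is a power of $p$ in the number of errors. The sharp form of the question is whether tractability costs anything beyond logarithmic factors.

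Sharp answers are known for special designs. These include the sequence model [2] and isotropic Gaussian designs [14,18]; see also [15] for binary signals. For correlated designs, the closest results are those of Ji and Jin [9], Jin, Zhang and Zhang [10], and Ke, Jin and Fan [11]. They attain the optimal Hamming risk up to polylogarithmic factors when the support is *random* and the Gram matrix is *sparse*, or can be made sparse by a filter. For general dependence, [6,8] analyze best subset selection up to constant factors, and [6,22] exhibit computational barriers.

In this paper the support is arbitrary and the Gram matrix is restricted only through its extreme eigenvalues. We show that any risk attainable by some estimator is attained, up to a polylogarithmic factor, in polynomial time (Theorem 3). It follows that the threshold for the oracle property is the same for efficient and for unrestricted estimators (Corollary 1).

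The obstacle is that many individually negligible correlations can add up. Errors of an initial estimate can push a large group of variables into a wrong state, and the group can then hold itself there against every small correction. We show that errors caused by noise cannot support one another in this way. A semidefinite program can therefore locate the groups that do, and undoing them makes local correction contract.

Several ingredients are borrowed. Decomposition along a graph of strong dependence, and the type of separation in (4), come from [10]. Selection by pairwise tests goes back to Le Cam and Birgé [1]. The lower bound uses the two-point reductions of [2,9,10]. The semidefinite program is of the Grothendieck factorization type used in [19]. Lemma 2 combines Maurey's sampling [16] with the container idea of [12].

Section 2 defines a local optimality condition and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

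We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\|h\|_G^2=h^\top Gh$, and $\bar\Phi$ for the standard normal tail. Throughout, $G$ is a known symmetric matrix with

$$G_{jj}\le1,\qquad \kappa I\preceq G\preceq\Lambda I,\qquad \Lambda\ge\max\{\ln p,\ 10^3/\kappa\}. \tag{1}$$

Put $r=\lceil100/\kappa\rceil$ and $\varepsilon=\Lambda^{-C_0}$. The relation $X\lesssim Y$ means $X\le\Lambda^CY$ for an absolute constant $C$ that does not depend on $C_0$. The absolute constant $C_0$ is so large that every bound $X\lesssim\varepsilon Y$ below implies $X\le Y/2$. Constants in $O(\cdot)$ are absolute but may depend on $C_0$. Finally, $\mathcal L$ denotes a factor $\Lambda^{O(1/\kappa^2)}$ that may change from line to line. When the eigenvalues of $G$ lie between two positive constants, we may take $\Lambda$ of order $\ln p$, and then $\mathcal L=\mathrm{polylog}(p)$.

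## 2 A Local Optimality Condition and an Algorithm

Let $\beta=\sqrt n\,\mathbf x^{true}/\sigma$. For a fixed design, take $G=\mathbf A^\top\mathbf A/n$ and $y=\mathbf A^\top\mathbf b/(\sigma\sqrt n)$, so that $y\sim N(G\beta,G)$. Section 3.1 defines $y$ for random designs.

### 2.1 Comparing two supports

For $T\subseteq[p]$, define

$$H^T=\begin{pmatrix}-G_{TT}^{-1}&G_{TT}^{-1}G_{TT^c}\\ G_{T^cT}G_{TT}^{-1}&G_{T^cT^c}-G_{T^cT}G_{TT}^{-1}G_{TT^c}\end{pmatrix},\qquad \zeta^T=\begin{pmatrix}G_{TT}^{-1}y_T\\ y_{T^c}-G_{T^cT}G_{TT}^{-1}y_T\end{pmatrix}.$$

These are the outputs of the sweep operator [7]. One passes from $T$ to $T\triangle Y$ by *pivoting on $Y$*. Write $H=H^T$, and let $\Sigma$ be diagonal with entries $+1$ on $Y\setminus T$ and $-1$ on $Y\cap T$. Then

$$H^{T\triangle Y}_{YY}=-\Sigma H_{YY}^{-1}\Sigma,\quad H^{T\triangle Y}_{YY^c}=\Sigma H_{YY}^{-1}H_{YY^c},\quad H^{T\triangle Y}_{Y^cY^c}=H_{Y^cY^c}-H_{Y^cY}H_{YY}^{-1}H_{YY^c}, \tag{2}$$

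and $\zeta^T$ transforms as one more column outside $Y$. By (1) and (2), for all $T$ and $Y$,

$$\|H^T\|\lesssim1,\qquad\|(H^T_{YY})^{-1}\|\lesssim1. \tag{3}$$

For $T\ne T'$, let $Q=T\triangle T'$ and $\Xi=(-H^{T\cup T'}_{QQ})^{-1}$. The distance from the data to the hypothesis $T$, when tested against $T'$, is

$$D(T|T')=\min\big\{\|\zeta^{T\cup T'}_Q-x\|_\Xi:\ |x_i|\ge\tau\text{ on }T\setminus T',\ x_i=0\text{ on }T'\setminus T\big\}.$$

Fix a parameter $t\ge0$. If $T\subset T'$, then $T'$ *beats* $T$ when $D(T'|T)<\min\{D(T|T'),t\}$, and otherwise $T$ beats $T'$. If neither set contains the other, the one with the strictly smaller distance beats the other.

### 2.2 The local optimality condition

Let $z=G^{-1}y$, and put

$$T_0=\{j:|z_j|>\tau/2\},\qquad V=\{j:|z_j|\le3\Lambda\},\qquad N=H^{T_0},\qquad c=\zeta^{T_0}.$$

The initial support $T_0$ will be corrected on $V$ only. Write $N=N^\circ+M$, where $M$ consists of the off-diagonal entries of magnitude at most $\eta=\varepsilon^{21}$. Let $\Gamma$ be the graph on $V$ whose edges are the nonzero off-diagonal entries of $N^\circ$, and let $B(j,k)$ be its ball of radius $k$ about $j$. By (3), its degrees are $\lesssim\eta^{-2}$.

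Given a vector $\varphi$ and sets $J,J'\subseteq V$ with $|J\cup J'|\le3r$, compare $T_0\triangle J$ with $T_0\triangle J'$ through (2), using $(N^\circ,\varphi)$ in place of $(N,c)$. The outcome determines which of $J,J'$ beats the other *under $\varphi$*. Only entries indexed by $J\cup J'$ are used. That block of $N^\circ$ is within $3r\eta$ of the block of $N$, so the comparison is well defined. Components of $J\cup J'$ that do not meet $J\triangle J'$ have no effect on it.

**Local optimality condition (LOC).** A set $J\subseteq B(j,4r)$ with $|J|\le r$ satisfies the LOC at $j$ if it is not beaten under $\varphi$ by any $J'$ with $|J'|\le2r$ and $J\triangle J'\subseteq B(j,2r)$.

### 2.3 The algorithm

If $\tau>4\Lambda$, return $T_0$. Otherwise maintain a set $\hat E\subseteq V$ of corrections and a vector $u$ supported on $\hat E$. Deleting $j$ from $\hat E$ also sets $u_j=0$. Start from $\hat E=\emptyset$ and perform $\lceil\ln p\rceil+2$ rounds of the following steps. Within a step, all coordinates are treated simultaneously.

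1. **Decode.** Put $\varphi=c-Mu$ and rebuild $(\hat E,u)$ from scratch. For each $j\in V$, choose a set $J$ satisfying the LOC at $j$, if there is one. If $j\in J$, put $j$ in $\hat E$, and let $u_j$ be the $j$-th entry of $(N^\circ_{JJ})^{-1}\varphi_J$, clipped to $[-6\Lambda,6\Lambda]$.
2. **Thin.** Delete each $j$ with $|\hat E\cap B(j,10r)|>r$.
3. **Prune.** Minimize $\operatorname{tr}K$, to within $\varepsilon^5/2$, over diagonal $K\succeq0$ with $\pm M_{\hat E\hat E}\preceq\varepsilon^5I+K$. Delete each $j$ with $K_{jj}>\varepsilon^5$.
4. **Verify.** Put $\varphi=c-Mu$. Delete each $j$ for which $\hat E\cap B(j,4r)$ violates the LOC at $j$.

Return $\hat T=T_0\triangle\hat E$.

Each ball has $\Lambda^{O(r)}$ vertices, so each $j$ needs $\Lambda^{O(r^2)}$ comparisons, each in dimension at most $3r$. The total cost is $\mathcal L\cdot\mathrm{poly}(n,p)$ arithmetic operations, where the polynomial has absolute degree.

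## 3 Statistical Accuracy of the Algorithm

### 3.1 Setting and assumption

**Assumption A.** Condition (1) holds, and $G,\sigma,s,\tau$ are known, with $s\le p$. One of the following holds.

- **A.1** The design is fixed and $\mathbf A^\top\mathbf A/n=G$.
- **A.2** The rows of $\mathbf A$ are independent $N(0,G)$ vectors, independent of $W$, and $n\ge\varepsilon^{-20}s$.

Case A.2 allows $p\gg n$, and risks then include the average over $\mathbf A$. In that case, split the data into parts $(\mathbf A_1,\mathbf b_1)$ and $(\mathbf A_2,\mathbf b_2)$ with $n_1=\lceil\varepsilon^6n\rceil$ and $n_2=n-n_1$ rows. Let $\hat{\mathbf x}$ minimize $\|\mathbf A_1\mathbf x-\mathbf b_1\|^2/(2n_1)+\lambda_1\|\mathbf x\|_1$, where $\lambda_1=2\sigma\Lambda/\sqrt{n_1}$. Take

$$y=\frac{\sqrt n}{\sigma}\Big(G\hat{\mathbf x}+\frac1{n_2}\mathbf A_2^\top(\mathbf b_2-\mathbf A_2\hat{\mathbf x})\Big).$$

The difficulty of coordinate $j$ is measured by

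$$d_j=d_j(S)=\min\{\|h\|_G:\ |h_j|\ge\tau,\text{ and }h_i=0\text{ or }|h_i|\ge\tau\text{ for each }i\notin S\}. \tag{4}$$

Note that $\sqrt\kappa\,\tau\le d_j\le\tau$. Define

$$U(S,t)=|S|e^{-t^2/2}+\sum_{j\in S}e^{-d_j^2/8}+\sum_{j\notin S}e^{-\max\{d_j/2,\ d_j-t\}^2/2}\ \ge\ p\,e^{-\tau^2/2}. \tag{5}$$

### 3.2 Major results

#### 3.2.1 The minimax risk

The first theorem bounds the risk of the algorithm at each signal. The second shows that this bound is unavoidable.

**Theorem 1.** *Under Assumption A, for every $t\ge0$ and every $\mathbf x^{true}\in\Theta(s,\tau)$,*

$$\mathbb E|\hat T\triangle S|\le\mathcal L\,U(S,t)+e^{-\Lambda}.$$

**Theorem 2.** *Let Assumption A hold with $s\ge\Lambda^{12}$, and put $\mathcal L_1=\Lambda^{C_1/\kappa}$ for a large absolute constant $C_1$. Suppose that either*

*(a) $R\ge\max\{R^*(s,\tau),e^{-\Lambda}\}$; or*

*(b) $R=1$, and some estimator equals $S$ with probability at least $1/2$ throughout $\Theta(s,\tau)$.*

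*If $t\ge0$ satisfies $se^{-t^2/2}=\mathcal L_1R$, then $U(S,t)\le5\Lambda\mathcal L_1R$ for all $|S|\le s$.*

Together they give the main result.

**Theorem 3.** *Let Assumption A hold with $s\ge\Lambda^{12}$, and let $R\ge e^{-\Lambda}$ be given. If some estimator has Hamming risk at most $R$ throughout $\Theta(s,\tau)$, then an explicit estimator, computed in $\mathcal L\cdot\mathrm{poly}(n,p)$ operations, has risk at most $\mathcal LR$ throughout $\Theta(s,\tau)$.*

**Remark 1.** Theorems 1 and 2 also identify the minimax risk. Up to a factor $\mathcal L$ and an additive term $e^{-\Lambda}$, it equals $\min\{s,\ \inf_t\max_{|S|\le s}U(S,t)\}$. The target $R$ is used only to set the scalar $t$, or to decide that the empty model suffices.

#### 3.2.2 The oracle property

**Corollary 1.** *Let Assumption A hold with $s\ge\mathcal L_1$. Suppose that some estimator equals $S$ with probability at least $1/2$ throughout $\Theta(s,\tau)$. For $\delta\in(0,1]$, run the algorithm with signal level $(1+\delta)\tau$ and*

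$$t=\sqrt{2\ln(s/\mathcal L_1)}+\delta\sqrt\kappa\,\tau/2.$$

*Then, throughout $\Theta(s,(1+\delta)\tau)$, the least squares fit on $\hat T$ equals $\mathbf x^{oracle}$ with probability at least $1-\mathcal Lp^{-\kappa\delta^2/4}$.*

For bounded eigenvalues, this probability tends to one even when $\delta$ is a large multiple of $(\ln\ln p/\ln p)^{1/2}$.

**Remark 2.** Global optimization would not give Corollary 1. Under A.1, let $G$ be the identity except that $G_{12}=G_{21}=\sqrt{0.99}$, and let $\tau=3\sqrt{\ln p}$. Then $d_j=\tau$ for $j\ge3$. Theorem 1 with $t=\tau/2$ gives exact recovery with probability tending to one.

Now take $\{1,2\}\subseteq S$, $|S|\le p/2$ and $\beta_1=\tau$. Dropping variable 1 raises the residual sum of squares by $(0.09+o_P(1))\sigma^2\ln p$. Adding the best null variable lowers it by $(2+o_P(1))\sigma^2\ln p$. So $S$ is not the best subset of its size.

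If $\mathbf x^{oracle}$ is stationary for SCAD or MCP, each of its nonzero entries already pays the maximal penalty, so the same swap lowers the penalized objective. Hence, with probability tending to one, no tuning makes $\mathbf x^{oracle}$ a global solution.

## 4 Technical Proofs

Section 4.1 derives the major results from the lemmas of Section 4.2.

### 4.1 Proof of major results

**4.1.1 Proof of Theorem 1.** Let $C_2$ be a large absolute constant. If $\tau^2<C_2\kappa^{-2}\ln\Lambda$, then (5) gives $p\le\mathcal LU(S,t)$, and there is nothing to prove. If $\tau>4\Lambda$, then $T_0=S$ on the event of Lemma 1. It remains to treat

$$C_2\kappa^{-2}\ln\Lambda\le\tau^2\le16\Lambda^2. \tag{6}$$

Let $\mathcal G$ be the intersection of the events of Lemmas 1 and 2. Its complement contributes at most $2pe^{-3\Lambda}\le e^{-\Lambda}$ to the risk.

On $\mathcal G$, use the set $\mathcal X$ of Lemma 3 and the potential $m$ of Lemma 5. Initially $m\le|\mathcal X|+\varepsilon^{19}p$. After the last round, Lemma 5 gives $m\le2\varepsilon^{-5}|\mathcal X|+\varepsilon^{21}$. The number $|\hat T\triangle S|$ is an integer bounded by $\varepsilon^{-20}m$, so it is at most $3\varepsilon^{-25}|\mathcal X|$. Lemma 3 bounds the expectation. ∎

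**4.1.2 Proof of Theorem 2.** If $\tau>4\Lambda$, the two sums in (5) total at most $pe^{-\kappa\tau^2/8}\le R$. So assume $\tau\le4\Lambda$.

Let $d$ be the $\ell$-th smallest $d_j$ among $j\in S$. Since $\ell\le s$, Lemma 6 with $t_0=d/2$ gives $e^{-d^2/8}\le\mathcal L_1R/\ell$.

Next let $d$ be the $\ell$-th smallest $d_j$ among $j\notin S$, and take $t_0=\min\{d/2,t\}$. Then $se^{-t_0^2/2}\ge\mathcal L_1R$, so Lemma 6 gives $e^{-(d-t_0)^2/2}\le\mathcal L_1R/\ell$.

Summing over $\ell$ yields $U(S,t)\le(3+2\ln p)\mathcal L_1R$. ∎

**4.1.3 Proof of Theorem 3.** If $s\le\mathcal L_1R$, return the empty set. Otherwise choose $t$ with $se^{-t^2/2}=\mathcal L_1R$ and combine Theorems 1 and 2. ∎

**4.1.4 Proof of Corollary 1.** At level $\tau$ and parameter $\sqrt{2\ln(s/\mathcal L_1)}$, Theorem 2(b) gives $U\le\mathcal L$. Hence $e^{-\tau^2/2}\le\mathcal L/p$ by (5).

The $d_j$ are proportional to the signal level. Passing to the new parameters therefore increases each of $t$, $d_j/2$ and $d_j-t$ by at least $\delta\sqrt\kappa\,\tau/2$. This multiplies $U$ by at most $e^{-\kappa\delta^2\tau^2/8}\le\mathcal Lp^{-\kappa\delta^2/4}$. Apply Theorem 1 and Markov's inequality. ∎

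### 4.2 Auxiliary results

**Lemma 1.** *There is a vector $w\sim N(0,G)$ with the following property. Let $\xi=G^{-1}w$, and let $\bar\zeta^T$ be $\zeta^T$ computed from $\bar y=G\beta+w$. With probability at least $1-e^{-3\Lambda}$,*

$$\|\xi\|_\infty\le\Lambda,\quad\|\bar\zeta^S-\beta\|_\infty\le\Lambda,\quad\|z-\beta-\xi\|_\infty\le\varepsilon^2,\quad\|\zeta^S-\bar\zeta^S\|_\infty\le\varepsilon^2.$$

**Proof.** The first two bounds concern $2p$ centered normal variables of variance at most $1/\kappa$, and follow from a union bound. Under A.1, take $\bar y=y$.

Under A.2, assume $\sigma=1$ and take $w=\mathbf A^\top W/\|W\|$. Each estimate below fails with probability at most $e^{-6\Lambda}$. By [17, Theorem 1], outside an event of probability $c'e^{-c''n_1}$, with absolute $c',c''>0$,

$$\|\mathbf A_1v\|/\sqrt{n_1}\ge\tfrac14\|v\|_G-9\sqrt{(\ln p)/n_1}\,\|v\|_1\quad\text{for all }v.$$

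This gives the restricted eigenvalue constant $\kappa'=\kappa/64$. Also $\lambda_1\ge2\|\mathbf A_1^\top W_1/n_1\|_\infty$. Under these two conditions the Lasso error is at most $3\sqrt s\lambda_1/\kappa'$ [20, Theorem 7.13]. So $h=\sqrt n(\mathbf x^{true}-\hat{\mathbf x})$ satisfies $\|h\|/\sqrt n\lesssim\varepsilon^7$.

Put $W'=(0,\,nW_2/n_2)-\sqrt n\,W/\|W\|$, so that $\|W'\|/\sqrt n\lesssim\varepsilon^3$. Then

$$y-\bar y=(\mathbf A_2^\top\mathbf A_2/n_2-G)h+\mathbf A^\top W'/\sqrt n.$$

For a fixed $a$ with $\|a\|\lesssim1$, we get $|a^\top(y-\bar y)|\lesssim\varepsilon^3$. Here we use Bernstein's inequality for the first term given $h$, and normality of the second term given $W$. The last two bounds of the lemma involve $2p$ such vectors $a$. ∎

We now fix the notation for the remaining lemmas. Let $\alpha=\varepsilon^{22}$. Write $H=H^S=H^\circ+\Omega$, where $\Omega$ consists of the off-diagonal entries of magnitude at most $\alpha^4$. Let $\Gamma_0$ be the graph of $H^\circ$ on $[p]$, with balls $B_0(j,k)$. These objects are deterministic. By (3), the degrees of $\Gamma_0$ are $\lesssim\alpha^{-8}$. The rows of $H^\circ$ have $\ell_1$-norm $\lesssim\alpha^{-4}$, so $\|\Omega\|\lesssim\alpha^{-4}$.

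In Lemmas 2–5, assume (6). Let

$$E=T_0\triangle S,\qquad E^+=\{j:|\xi_j|>\tau/4\}.$$

On the event of Lemma 1, we have $E\subseteq E^+\cap V$, and $|\zeta^S_j|\le6\Lambda$ for $j\in V$. Since $\operatorname{Cov}\xi\preceq I/\kappa$, every nonempty set $Q$ satisfies

$$\Pr(Q\subseteq E^+)\le\Pr\big(\chi^2_{|Q|}>\kappa\tau^2|Q|/16\big)\le q^{|Q|},\qquad q=e^{-\kappa\tau^2/100}. \tag{7}$$

Define $u^*$ by $u^*_E=N_{EE}^{-1}c_E$ and $u^*=0$ off $E$. By (2), $|u^*_j|=|\zeta^S_j|\le6\Lambda$ on $E$. Put $\varphi^*=c-Mu^*$. A coordinate $i\in V$ is *loud* for $\varphi$ if $|\varphi_i-\varphi^*_i|>\varepsilon^2$. We also write

$$[a,v]=\|a\|\|v\|+\|a\|_\infty\|v\|_1.$$

The next lemma says that weak correlations cannot add up on many noisy coordinates at once.

**Lemma 2.** *With probability at least $1-e^{-3\Lambda}$, the following holds for all integers $1\le\ell\le k\le p$ and all $v\in\{0,\pm1\}^p$ with $\ell$ nonzero entries. The set*

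$$X=\{j\in E^+:|(\Omega v)_j|>\alpha\sqrt{\ell/k}\}$$

*has at most $100\alpha^2k$ elements.*

**Proof.** Fix $\ell$ and $k$, and put $\theta=\alpha\sqrt{\ell/k}$. If $\alpha^2k<\Lambda^3$, then $|(\Omega v)_j|\le\alpha^4\ell\le\theta$, so $X$ is empty. Assume $\alpha^2k\ge\Lambda^3$, and let $\pi=\min\{1,\alpha^2k/(\ell\Lambda^2)\}$.

Call $v'\in\{0,\pm1\}^p$ *short* if it has at most $100\pi\ell$ nonzero entries. There are at most $(2p+1)^{100\pi\ell}\le e^{\alpha^2k}$ short vectors. For each, let

$$C(v')=\{j:|(\Omega v')_j|>\pi\theta/2\}.$$

Then $|C(v')|\le400\|\Omega\|^2k/(\pi\alpha^2)\le\Lambda^{O(1)}\alpha^2k$. By (6) and (7), with $k'=\lceil\alpha^2k\rceil$,

$$\Pr\big(|E^+\cap C(v')|\ge\alpha^2k\big)\le\big(eq|C(v')|/k'\big)^{k'}\le e^{-2\alpha^2k}.$$

Outside an event of probability $p^2e^{-\Lambda^3}$, we thus have $|E^+\cap C(v')|<\alpha^2k$ for all $\ell$, $k$ and short $v'$.

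It remains to find a short $v'$ with $|X\cap C(v')|\ge|X|/100$. If $\pi=1$, take $v'=v$. Otherwise keep each entry of $v$ independently with probability $\pi$. For $j\in X$, the variable $Y=(\Omega v')_j/\pi$ has $|\mathbb EY|>\theta$. Its centered summands are independent and bounded by $\alpha^4/\pi\le\theta$. Hence

$$\mathbb EY^4\le8\big((\mathbb EY)^4+3(\operatorname{Var}Y)^2+\theta^2\operatorname{Var}Y\big)\le24(\mathbb EY^2)^2.$$

By the Paley–Zygmund inequality, $j\in C(v')$ with probability at least $1/50$. By Markov's inequality, $v'$ is short with probability at least $99/100$. Averaging over $j\in X$ gives the required $v'$. ∎

**Lemma 3.** *On $\mathcal G$ there is a set $\mathcal X\subseteq V$, with $\mathbb E[|\mathcal X|\mathbf 1_{\mathcal G}]\le\mathcal LU(S,t)$, for which $E^*=E\setminus\mathcal X$ satisfies the following.*

*(a) Every ball $B(j,15r)$ contains at most $r$ elements of $E^*$. If $j\notin\mathcal X$, it contains at most $r$ elements of $E$.*

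*(b) $\|M_{E^*E^*}\|\le\varepsilon^{20}$, and $|a^\top Mv|\le\varepsilon^{20}[a,v]$ for all $v$ and all $a$ supported on $E^*$.*

*(c) Let $j\notin\mathcal X$ and $Z\subseteq B(j,4r)$ with $|Z|\le3r$. Suppose that $Z$ has no loud coordinate and no edge to $E\setminus Z$. Then $E\cap Z$ beats every other subset of $Z$ under $\varphi$.*

**Proof.** *Step 1: crowded balls.* Call $B_0(j,17r)$ *crowded* if it has more than $r$ elements of $E^+$. Its size is $\Lambda^{O(r)}\le q^{-1/2}$ by (6). By (7), it is crowded with probability at most $q^{r/2}\le e^{-\tau^2/2}$.

Let $E_2$ be the union of the $\Gamma_0$-components of $E$ that meet a crowded ball, and let $E_1=E\setminus E_2$. Every element of a component larger than $r$ lies in a crowded ball. Hence, by (5),

$$\mathbb E[|E_2|\mathbf 1_{\mathcal G}]\le\mathcal Lpe^{-\tau^2/2}\le\mathcal LU(S,t).$$

Every ball $B_0(j,17r)$ contains at most $r$ elements of $E_1$. Below, the subscripts 1 and 2 on matrices stand for $E_1$ and $E_2$.

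*Step 2: bounds on $\Omega$.* Each column of $H^\circ_{1,\cdot}$ has at most $r$ nonzero entries, and each row has norm $\lesssim1$. Thus $\|H^\circ_{1,\cdot}\|\lesssim1$, and so $\|\Omega_{1,\cdot}\|\lesssim1$.

Let $a,v\in\{0,\pm1\}^p$, with $a$ supported on $E$ and at least one of them supported on $E_1$. Apply Lemma 2 with $\ell=\|v\|_0$ and $k=\max\{\|a\|_0,\ell\}$. The coordinates outside $X$ contribute at most $\alpha\sqrt{k\ell}$ to $|a^\top\Omega v|$. Those in $X$ contribute $\lesssim\sqrt{|X|\ell}$. So $|a^\top\Omega v|\lesssim\alpha\sqrt{k\ell}$. If both vectors are supported on $E$, we may order them so that $k=\|a\|_0$.

Any vector $x$ equals $\int_0^\infty x^\theta\,d\theta$, where $x^\theta_i=\operatorname{sign}(x_i)\mathbf 1\{|x_i|>\theta\}$. Moreover, $\int\|x^\theta\|\,d\theta\le(1+\ln p)\|x\|$ and $\int\|x^\theta\|_0\,d\theta=\|x\|_1$. Integrating gives

$$\|\Omega_{E,E_1}\|\lesssim\alpha,\qquad|a^\top\Omega v|\lesssim\alpha[a,v]\quad\text{for }a\text{ supported on }E_1. \tag{8}$$

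In particular, every column of $\Omega_{1,\cdot}$ has norm $\lesssim\alpha$.

*Step 3: passing from $H$ to $N$.* Let $N'$ and $\tilde N$ be the pivots on $E_1$ of $H$ and $H^\circ$, respectively. By (3) and (8), $(H^\circ_{11})^{-1}$ exists and is within $\lesssim\alpha$ of $H_{11}^{-1}$. It is block diagonal with blocks of order at most $r$, so its $\ell_\infty$ operator norm is $\lesssim1$. Also

$$H_{11}^{-1}H_{1,\cdot}-(H^\circ_{11})^{-1}H^\circ_{1,\cdot}=\big(H_{11}^{-1}-(H^\circ_{11})^{-1}\big)H_{1,\cdot}+(H^\circ_{11})^{-1}\Omega_{1,\cdot}.$$

By (2) and (8), all entries of $N'-\tilde N$ are therefore $\lesssim\alpha$ in magnitude, and

$$\|(N'-\tilde N)_{11}\|\lesssim\alpha,\qquad|a^\top(N'-\tilde N)v|\lesssim\alpha[a,v]\quad\text{for }a\text{ supported on }E_1. \tag{9}$$

The matrix $N$ is the pivot of $N'$ on $E_2$. For any $a$ vanishing on $E_2$, (2) and (3) give

$$\|a^\top(N-N')\|+\|a^\top N_{\cdot,2}\|\lesssim\|a^\top N'_{\cdot,2}\|.$$

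No edge of $\Gamma_0$ joins $E_1$ to $E_2$, so $\|N'_{12}\|=\|H_{11}^{-1}\Omega_{12}\|\lesssim\alpha$. Hence (9) also holds with $N$ in place of $N'$. Put

$$\mathcal K=E_2\cup\{i\notin E_1:\|N'_{i,2}\|>\alpha\}.$$

Then $|\mathcal K|\lesssim\alpha^{-2}|E_2|$. For $i\notin\mathcal K$, we have $\|N_{i,2}\|\lesssim\alpha$, and all entries in row $i$ of $N-\tilde N$ are smaller than $\eta$ in magnitude.

Consequently, if $i\notin\mathcal K$, $l\ne i$ and $N^\circ_{il}\ne0$, then $\tilde N_{il}\ne0$. In turn, $\tilde N_{il}\ne0$ means that $i$ and $l$ are joined by a $\Gamma_0$-path with interior in $E_1$. This has two consequences.

First, in the rows indexed by $E_1$, the matrix $\tilde N-N^\circ$ has at most $r$ nonzero entries per column, each at most $2\eta$ in magnitude. Since $M=(N-\tilde N)+(\tilde N-N^\circ)$, the bounds in (b) hold with $E_1$ in place of $E^*$.

Second, suppose that $B(j,15r)$ avoids $\mathcal K$. Each of its points is joined to $j$ by a $\Gamma_0$-path with at most $15r+1$ vertices outside $E_1$. If that path were longer than $16r$, then $B_0(j,17r)$ would contain $r+1$ elements of $E_1$. So

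$$B(j,15r)\subseteq B_0(j,17r),\qquad|E\cap B(j,15r)|\le r. \tag{10}$$

*Step 4: the set $\mathcal X$.* For nonempty $Q$, let $\nu_Q=\|\bar\zeta^{S\cup Q}_Q-\beta_Q\|_\Xi$, with $\Xi$ as in the comparison of $S$ and $S\triangle Q$. Then $\nu_Q^2\sim\chi^2_{|Q|}$. Define a threshold $t_Q$ as follows.

- If $Q\cap S=\emptyset$, let $i=\min Q$ and $t_Q=\max\{d_i/2,\ d_i-t\}$.
- Otherwise, let $i=\min(Q\cap S)$ and $t_Q=\min\{d_i/2,\ t\}$.

Call $Q$ *unlucky* if $|Q|\le3r$, $Q$ lies in a $\Gamma_0$-ball of radius $17r$, and $\nu_Q\ge t_Q-2\varepsilon$. Since $t_Q\le4\Lambda$, the Chernoff bound with parameter $(1-\Lambda^{-2})/2$ shows that the last condition has probability at most $\Lambda^{O(r)}e^{-t_Q^2/2}$. Each $i$ lies in at most $\Lambda^{O(r^2)}$ candidate sets. So the expected number of unlucky sets is at most $\mathcal LU(S,t)$.

Let $\mathcal D$ be the union of $\mathcal K$ and the unlucky sets. Let $\mathcal X$ consist of the points within $\Gamma$-distance $30r$ of $\mathcal D\cap V$. The bound on its expected size follows. Part (b) holds because $E^*\subseteq E_1$. A ball of radius $15r$ containing a point outside $\mathcal X$ avoids $\mathcal K$, so (10) gives (a).

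*Step 5: proof of (c).* Let $Y=E\setminus Z$. Then $N_{ZY}=M_{ZY}$, which has norm $\lesssim\varepsilon^{20}$ by Step 3. Since $c_Y=N_{YY}u^*_Y+N_{YZ}u^*_Z$, formula (2) gives

$$H^{T_0\triangle Y}_{ZZ}-N^\circ_{ZZ}=P,\qquad\zeta^{T_0\triangle Y}_Z-\varphi^*_Z=Pu^*_Z,\qquad P=M_{ZZ}-M_{ZY}N_{YY}^{-1}M_{YZ}.$$

So $(N^\circ_{ZZ},\varphi_Z)$ is within $\lesssim\varepsilon^2$ of $(H^{T_0\triangle Y}_{ZZ},\zeta^{T_0\triangle Y}_Z)$. The last vector has norm $\lesssim1$, being a pivot of $\zeta^S_Z$. By (3) and $\tau\le4\Lambda$, pivots and distances are Lipschitz with constant $\lesssim1$ near this pair.

Take $J\subseteq Z$ with $Q=J\triangle(E\cap Z)$ nonempty, and put $T=S\triangle Q$. By the preceding paragraph and Lemma 1, the comparison of $E\cap Z$ with $J$ under $\varphi$ uses distances $D_S$ and $D_T$ that are within $\varepsilon$ of $D(S|T)$ and $D(T|S)$ computed from $\bar y$.

The vector $\beta_Q$ is feasible for $D(S|T)$. Any $x$ feasible for $D(T|S)$ differs from $\beta_Q$ by at least $\tau$ in every coordinate. Moreover, $\|\beta_Q-x\|_\Xi$ is the least $G$-norm of an extension of $\beta_Q-x$ to $S\cup Q$, so it is at least $d_i$. The set $Q$ avoids $\mathcal D$, so it is not unlucky, and (10) gives $\nu_Q<t_Q-2\varepsilon$. Therefore

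$$D_S<t_Q,\qquad D_T>d_i-t_Q.$$

If $Q$ meets $S$, then $D_S<\min\{D_T,t\}$. If $Q\cap S=\emptyset$, then either $t\le d_i/2$ and $D_T>t$, or $D_T>d_i/2>D_S$. In every case $E\cap Z$ wins. ∎

**Lemma 4.** *On $\mathcal G$, let $j\in V\setminus\mathcal X$.*

*(a) If $B(j,4r)$ has no loud coordinate, then $E\cap B(j,4r)$ satisfies the LOC at $j$.*

*(b) Suppose that $J$ satisfies the LOC at $j$ and that $(J\cup E)\cap B(j,2r)$ has no loud coordinate. Then either $j\notin J\cup E$, or $j$ belongs to both sets and has the same $\Gamma$-component in each.*

**Proof.** (a) Let $J=E\cap B(j,4r)$ and let $J'$ be a competitor. Let $Z$ consist of $J\triangle J'$ and the components of $E$ that meet it or are adjacent to it. By Lemma 3(a), $|J|\le r$ and these components lie in $B(j,3r)$. Thus $Z\subseteq J\cup J'$, and $Z$ has no edge to $E\setminus Z$. The comparison reduces to that of $E\cap Z$ with $J'\cap Z$, and Lemma 3(c) applies.

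(b) Suppose $j\in J\cup E$, and let $Z$ be its component in $J\cup E$. A connected set of $2r+1$ points containing $j$ lies in $B(j,2r)$, which contains at most $2r$ points of $J\cup E$. So $|Z|\le2r$ and $Z\subseteq B(j,2r)$. If $J\cap Z\ne E\cap Z$, then $(J\setminus Z)\cup(E\cap Z)$ beats $J$ by Lemma 3(c), contradicting the LOC. ∎

For a state $(\hat E,u)$, write $u-u^*=a+v$, where $a$ is the part supported on $E^*$. Then $v$ is supported on $F=(\hat E\setminus E)\cup\mathcal X$. Put

$$g=\|a\|^2+|E^*\setminus\hat E|,\qquad f=|F|,\qquad m=f+\varepsilon^{20}g.$$

Note that $|\hat E\triangle E|\le f+g\le\varepsilon^{-20}m$.

**Lemma 5.** *On $\mathcal G$, one round replaces $m$ by at most $\varepsilon m+\varepsilon^{-5}|\mathcal X|$.*

**Proof.** We have $\varphi^*-\varphi=Ma+Mv$, and the entries of $a$ and $v$ are at most $12\Lambda$ in magnitude. Apply Lemma 3(b) with the vector of signs on the set being counted. This gives

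$$\#\{i:|(Ma)_i|>\varepsilon^2/2\}\lesssim\varepsilon^{36}g,\qquad\#\{i\in E^*:|(Mv)_i|>\varepsilon^2/2\}\lesssim\varepsilon^{18}f. \tag{11}$$

If $i\in V$ is at distance more than 1 from $F$, then $(Mv)_i=(Nv)_i$. Also $\|Nv\|^2\lesssim f$. So in any state there is a set $\mathcal C\supseteq F$, with $|\mathcal C|\lesssim\varepsilon^{-4}m$, such that every loud coordinate is within distance 1 of $\mathcal C$. Let $m_0$ be the potential at the start of the round.

*Steps 1 and 2.* Suppose that $j$ is at distance more than $4r+1$ from $\mathcal C$. By Lemma 4, Step 1 selects $j$ exactly when $j\in E$, and in that case it uses the component $Q\subseteq E^*$ of $j$ in $E$. Since $\varphi^*_Q=N^\circ_{QQ}u^*_Q$, the error before clipping is an entry of $(N^\circ_{QQ})^{-1}(\varphi-\varphi^*)_Q$. The squared errors at all such $j$ therefore sum to

$$\lesssim\|M_{E^*E^*}a\|^2+\|Nv\|^2\lesssim m_0.$$

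By Lemma 3(a), Step 2 deletes no element farther than $15r$ from $\mathcal C$, and at most $r|\mathcal C|$ elements of $E^*$ are within that distance. After Step 2, every ball of radius $5r$ contains at most $r$ elements of $\hat E$, so $|\hat E\setminus E|\le r|\mathcal C|$. Hence now $f+g\lesssim\varepsilon^{-4}m_0$.

Each column of $N^\circ_{\hat EV}$ now has at most $r$ nonzero entries. So $\|M_{\hat EV}\|\lesssim1$ for the rest of the round.

*Step 3.* Split a vector $x$ on $\hat E$ as $x'+x''$, with $x'$ on $E^*$ and $x''$ on $F$. By Lemma 3(b) and the inequality of arithmetic and geometric means,

$$|x^\top Mx|\le\varepsilon^5\|x'\|^2+k\|x''\|^2\quad\text{for some }k\lesssim\varepsilon^{-5}.$$

So the optimal trace is $\lesssim\varepsilon^{-5}f$, and the number of deletions is $\lesssim\varepsilon^{-10}f$. After this step,

$$f\lesssim\varepsilon^{-4}m_0,\qquad g\lesssim\varepsilon^{-14}m_0,\qquad\|M_{\hat E\hat E}\|\le2\varepsilon^5.$$

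*Step 4.* Let $f',g'$ be the values after this step. If $j\in\hat E\setminus(E\cup\mathcal X)$ survives, Lemma 4(b) gives a loud coordinate of $\hat E\cup E$ within distance $2r$ of $j$. Each such coordinate serves at most $r$ values of $j$.

The part of $v$ outside $\hat E$ lies in $\mathcal X$, so $\|(Mv)_{\hat E}\|^2\lesssim\varepsilon^{10}f+|\mathcal X|$. Together with (11), this bounds the number of loud coordinates in $\hat E\cup E$, and gives

$$f'\lesssim\varepsilon^6f+\varepsilon^{36}g+\varepsilon^{-4}|\mathcal X|\lesssim\varepsilon^2m_0+\varepsilon^{-4}|\mathcal X|.$$

By Lemma 4(a), an element $j\in\hat E\cap E^*$ is deleted only if $B(j,4r)$ contains a loud coordinate or a point of $\hat E\triangle E$. Lemma 3(a), with the set $\mathcal C$ of the current state, gives $g'\lesssim\varepsilon^{-4}(f+g)\lesssim\varepsilon^{-18}m_0$.

Thus $f'+\varepsilon^{20}g'\lesssim\varepsilon^2m_0+\varepsilon^{-4}|\mathcal X|$, which implies the claim. ∎

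**Lemma 6.** *Assume the hypotheses of Theorem 2 and $\tau\le4\Lambda$. Suppose that $|S|\le s$ and that $\ell\ge1$ coordinates satisfy $d_j(S)\le d$, where $d\le\tau$. Then, for $0\le t_0\le d/2$,*

$$\min\{\ell e^{-(d-t_0)^2/2},\ se^{-t_0^2/2}\}<\mathcal L_1R.$$

**Proof.** Enlarging $S$ does not increase any $d_j$, so assume $|S|=s$.

*Step 1: disjoint alternatives.* For each of the $\ell$ coordinates, let $h^j$ attain (4), and put $Q_j=\{j\}\cup(\operatorname{supp}h^j\setminus S)$. Since $\|h^j\|^2\le\tau^2/\kappa$, we have $|Q_j|\le1/\kappa$. The value $d_j^2$ is the quadratic form of $H^{S\setminus\{j\}}_{Q_jQ_j}\succeq\kappa I$ at $h^j_{Q_j}$.

The set $Q_j$ is connected in $\Gamma_0$. Otherwise, by (2), the entries of this matrix between the component of $j$ and the rest would be $\lesssim\alpha^4$. The cross terms would be $\lesssim\alpha^4\tau^2$, while the rest contributes at least $\kappa\tau^2$. Dropping the rest would then lower the form, a contradiction.

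So each $Q_j$ meets at most $\Lambda^{O(1/\kappa)}$ others. Keep $\ell'\ge\ell\Lambda^{-O(1/\kappa)}$ indices whose sets $Q_j$ are disjoint.

*Step 2: making room in the support.* Let $Y$ contain each coordinate independently with probability $\rho=\Lambda^{-10}$. Let $I$ be the set of kept indices $j\in Y$ with

$$\|h^j_{(S\cap Y)\setminus\{j\}}\|^2\le4\rho\tau^2/\kappa.$$

Given $j\in Y$, this inequality has probability at least $3/4$ by Markov's inequality. So does $|S\cap Y|\ge\rho s/2$, by Chebyshev's inequality. Hence we can fix $Y$ with $|S\cap Y|\ge\rho s/2$ and $|I|\ge\rho\ell'/2$.

Put $S_0=S\setminus Y$ and $d'=d+8\Lambda^{-3}$. For $j\in I$, zeroing $h^j$ on $(S\cap Y)\setminus\{j\}$ leaves its $G$-norm at most $d'$. Replace $h^j$ by the extension of $h^j_{Q_j}$ to $S_0\cup Q_j$ of least $G$-norm, and scale it up to norm exactly $d'$.

The variables $\gamma_j=w^\top h^j/d'$ are standard normal. Least-norm extension is linear and the $Q_j$ are disjoint, so their correlation matrix has norm at most $\Lambda/\kappa\le\Lambda^2$.

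*Step 3: the prior.* Let $k=\min\{|I|,\lfloor\kappa\rho s/2\rfloor\}\ge1$. Choose $k$ disjoint groups in $I$, each of size $g=\lfloor|I|/k\rfloor$. Independently, each group is *empty* with probability $1/2$, and otherwise has one uniformly chosen *active* index.

Let $\beta=\beta^0+\sum_{j\text{ active}}h^j$, where $\beta^0$ has support $S_0$ and sufficiently large entries. The corresponding $\mathbf x^{true}$ always lies in $\Theta(s,\tau)$, and its support determines the state of every group.

Under A.1, the log-likelihood ratio of $\beta\pm h^j$ to the true $\beta$ is $\pm d'\gamma_j-d'^2/2$. Under A.2, concentration of $\|W\|$ and $\|\mathbf Ah^j\|$ shows that this holds for all $j$ up to an error $\lesssim d'/\sqrt n$, outside an event of probability $e^{-3\Lambda}$. That error is below $\Lambda^{-3}d'$.

Put $\theta=d'/2-(\ln g)/d'$. Let $X_j$ be the indicator that either

- the group of $j$ is empty and $\gamma_j>d'-\theta+\Lambda^{-3}$; or
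- $j$ is active and $-\gamma_j>\theta+\Lambda^{-3}$.

Outside the exceptional event, $X_j=1$ implies that switching between "empty" and "$j$ active" strictly increases the posterior probability. The mean of $X=\sum_jX_j$ is

$$\mu=\tfrac k2\big[g\,\bar\Phi(d'-\theta+\Lambda^{-3})+\bar\Phi(\theta+\Lambda^{-3})\big].$$

Use the first term if $\theta\ge t_0$ and the second otherwise. Since $t_0\le d-t_0\le4\Lambda$, this gives

$$\mu\ge\Lambda^{-O(1/\kappa)}\min\{\ell e^{-(d-t_0)^2/2},\ se^{-t_0^2/2}\}. \tag{12}$$

*Step 4: bounding $\mu$.* In case (a), fix $j$. Reveal the states of the other groups, and reveal the state of the group of $j$ unless it is "empty" or "$j$ active". Even then, the Bayes rule errs on $j$ with probability at least $\mathbb EX_j-e^{-3\Lambda}$. So $\mu\le R^*+pe^{-3\Lambda}\le2R$.

In case (b), the posterior mode is correct with probability at least $1/2$, so $\Pr(X=0)\ge1/2-e^{-3\Lambda}$. We compare this with the variance of $X$.

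Given the states, $X$ is a sum of functions of the individual $\gamma_j$. Entrywise powers of a correlation matrix have no larger norm than the matrix itself. The Hermite expansion therefore bounds the conditional variance by $\Lambda^2$ times the conditional mean.

The conditional mean is a sum of independent terms, one for each group. Each lies in $[0,1]$, because $g\bar\Phi(d'-\theta)\le1$ by Markov's inequality for $e^{d'\gamma_j-d'^2/2}$. Hence $\operatorname{Var}X\le(\Lambda^2+1)\mu$, and Chebyshev's inequality gives $\mu\le3\Lambda^2$.

In both cases, (12) proves the lemma when $C_1$ is large enough. ∎

## 5 Conclusion

On well-conditioned designs, restricting to polynomial time costs at most a polylogarithmic factor in the minimax number of selection errors. It costs nothing, to first order, in the signal strength needed for the oracle property. Neither a random support nor a sparse Gram matrix is required, and the guarantee can exceed what global folded concave minimization delivers.

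The constants are very large, and the algorithm is not proposed for practice. The results assume Gaussian noise and at least polylogarithmic sparsity. For $p>n$ they cover Gaussian designs with known covariance. They do not cover unknown covariances, or the deterministic designs allowed by the restricted eigenvalue condition of [13].
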